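# A Size–Query Trade-off for Shannon Entropy Estimation with Conditional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Golia, Juba and Meel (CAV 2022) estimate the Shannon entropy of a distribution on $\{0,1\}^m$ to within a factor $1\pm\varepsilon$, with confidence $1-\delta$, from $O(Q)$ probability-revealing conditional samples, where $Q=\frac{m}{\varepsilon^2}\log\frac1\delta$. They condition on nothing more complex than one clause. We determine, up to polylogarithmic factors, how much is gained by conditioning on constant-depth circuits. The bounds stated here assume oracle access only, $1/m\le\varepsilon\le1/2$ and $2^{-m}\le\delta\le1/3$.

With polynomial-size conditions of fixed depth $d\ge2$, every estimator needs $\Omega(Q/\log^d m)$ queries, even if the oracle also reports the exact probability of each condition. For that stronger oracle the bound is tight up to a factor $O(\log\log m)$, once size $m^4$ is allowed. For depth $d$ and size $s\ge m^4$ with $\log^{d-1}s\le m/\log^2m$, the complexity under either oracle is $Q/\log^{d-1}s$, up to factors polylogarithmic in $m$. For De Morgan formulas with $2m\le s\le m^2/\log^4m$ leaves and the stronger oracle, it is $Q/\sqrt s$, up to such factors.

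## 1 Introduction

Let $D$ be an unknown distribution on $\Omega=\{0,1\}^m$. We study multiplicative estimation of its entropy $H(D)$, which measures the leakage of a program in quantitative information flow (QIF). Samples and point evaluations do not suffice when the entropy is tiny, since the number required grows with $1/H(D)$ [BDKR05, GMV09].

Golia, Juba and Meel [GJM22] removed this dependence. Their oracle, $\mathsf{PROC}$, combines conditional samples [CFGM16, CRS15] with probability-revealing samples [OS18]. Their estimator makes $O(Q)$ queries, where throughout
$$Q=\frac{m}{\varepsilon^2}\log\frac1\delta .$$
They asked whether this is optimal, and whether anything is gained from an oracle that reveals conditional probabilities.

In their application a condition is a Boolean formula handed to a solver, so conditions are not free. Their algorithm needs only one clause, which blocks one element. The doubly logarithmic mass estimator of Adar, Fischer and Levi [AFL25], in contrast, conditions on unstructured random subsets of the domain. This suggests a quantitative question: *how complex must the conditions be before substantially fewer than $Q$ queries suffice?*

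Earlier lower bounds do not answer it. Caferov et al. [CKOS15] proved that additive error $\Delta$ requires $\Omega(m^2/\Delta^2)$ queries, given samples, point probabilities and cumulative probabilities. Chakraborty, Kumar and Meel [CKM22] allow arbitrary conditions but study support size. At constant accuracy they prove $\Omega(\log m)$ for $\mathsf{PROC}$, and $\Omega(\log\log m)$ when the probability of the condition is also revealed. Gouleakis, Tzamos and Zampetakis [GTZ17] account for the circuit size of conditions when designing algorithms. We know of no earlier lower bound for entropy estimation in terms of that size.

### 1.1 Our contribution

Write $\mathsf{COUNT}$ for the oracle that returns the exact probability of the condition along with the answer of $\mathsf{PROC}$. For fixed $d\ge2$, $1/m\le\varepsilon\le1/2$ and $2^{-m}\le\delta\le1/3$, we prove the following bounds, up to constant factors.

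| Conditions | Oracle | Lower bound | Upper bound |
|---|---|---|---|
| Depth $d$, size $m^c$, fixed $c\ge4$ | $\mathsf{COUNT}$ | $\dfrac{Q}{\log^dm}$ | $\dfrac{Q\log\log m}{\log^dm}$ |
| Depth $d$, size $s\ge m^4$, $\log^{d-1}s\le \dfrac{m}{\log^2m}$ | either | $\dfrac{Q}{\log^{d-1}s\cdot\log m}$ | $\dfrac{Q\log^4m}{\log^{d-1}s}$ |
| De Morgan, $s$ leaves, $2m\le s\le \dfrac{m^2}{\log^4m}$ | $\mathsf{COUNT}$ | $\dfrac{Q}{\sqrt s\,\log m}$ | $\dfrac{Q\log^4m}{\sqrt s}$ |

All three lower bounds also apply to $\mathsf{PROC}$. So in this range, no choice of polynomial-size CNF conditions improves on [GJM22] by more than a factor $O(\log^2m)$. On the other hand, with $\mathsf{COUNT}$, formulas only twice as long as their blocking clause reduce the dependence on $m$ to $\tilde\Theta(\sqrt m)$.

The lower bounds all follow from Theorem 1, our main result. Like [CKOS15], it reduces from estimating the bias of a coin, with each flip deciding whether one piece of the distribution has low or high entropy. The new ingredient is a pair of pieces to which a simple condition usually assigns *exactly* the same probability, together with a proof that adaptivity creates few exceptions. The construction follows a random restriction with a small sample space, an idea due to Ajtai and Wigderson [AW85] in the setting of pseudorandomness.

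The upper bounds use sparse parity constraints, which are well studied in model counting [EGSS14, MA20]. They also use the removal of a dominant element from [GJM22], and the comparison of one element with a random set, as in [AFL25].

### 1.2 On the application to Quantitative Information Flow

In QIF, $D$ is the output distribution of a formula $\varphi(U,V)$ with $n$ inputs $U$ and $m$ outputs $V$. One conditions by passing $\varphi\wedge\psi(V)$ to a sampler. Passing the same formula to an exact model counter gives the probability of $\psi$, so the tools that implement $\mathsf{PROC}$ also implement $\mathsf{COUNT}$.

Our lower bound covers algorithms that see only these counts and the sampled outputs. It does not cover algorithms that inspect $\varphi$ or its inputs, or that use auxiliary variables in $\psi$. We count oracle calls and make no claim about solver running time.

### 1.3 Organization of the rest of the paper

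Section 2 defines the model. Section 3 proves the lower bound, and Section 4 gives the algorithms. Section 5 derives the table, and Section 6 lists the remaining gaps.

## 2 Preliminaries

Logarithms are base 2. For $x$ in the support of $D$, let $g(x)=\log(1/D(x))$.

Given $S\subseteq\Omega$, the oracle $\mathsf{PROC}$ returns $(x,D(x))$, with $x$ drawn from $D$ conditioned on $S$. It returns $\bot$ if $D(S)=0$. The oracle $\mathsf{COUNT}$ additionally returns $D(S)$, and is equivalent to the COND-EVAL oracle of [CKM22]. Under either oracle, querying a singleton evaluates $D$ at that point.

An *$(\varepsilon,\delta)$-estimator* outputs a value in $[(1-\varepsilon)H(D),(1+\varepsilon)H(D)]$ with probability at least $1-\delta$. It may be adaptive, and we count its worst-case number of queries.

A *$p$-random subcube* leaves each coordinate free independently with probability $p$, and fixes the others uniformly. We call $S$ *$\lambda$-simple* if, for all $p$ and all integers $t\ge1$, a $p$-random subcube $C$ satisfies
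$$\Pr\big[\deg(1_S|_C)\ge t\big]\le(p\lambda)^t ,$$
where $\deg$ is the degree as a real multilinear polynomial. This is Rossman's criticality [Ros19] with degree in place of decision-tree depth, which is never smaller. We use two published results.

**Fact A** ([Ros19, HMS23], extending [Hås86]). For fixed $d\ge2$, a set computed by an unbounded fan-in AND/OR circuit over literals, with depth $d$ and $s\ge2$ gates, is $O(\log^{d-1}s)$-simple.

**Fact B** ([Tal14]). A set computed by a De Morgan formula with $s$ leaves is $O(\sqrt s)$-simple.

A direct calculation shows that singletons are 2-simple, so point evaluations are always permitted below.

## 3 A Lower Bound for Simple Conditions

### 3.1 Technical Overview

The hard distribution is a uniform mixture of $K$ *clusters*. Each lies in its own random subcube, of dimension about $m/\lambda$. A hidden bit decides whether the cluster is a random affine subspace of dimension $O(\log K)$ or of dimension $\Omega(m/\lambda)$. The entropy therefore encodes the fraction of bits equal to 1.

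On a typical subcube, a simple condition has only $\mathrm{poly}(K)$ nonzero Fourier coefficients. Even the smaller subspace averages all the corresponding nonconstant characters to zero. Both versions of the cluster then give the condition the same probability, and the oracle can answer without reading the hidden bit.

Exact answers do leak information about the subcubes, and an adaptive algorithm can use it to make some clusters atypical. However, the typical clusters together contribute only $O(\log K)$ bits to each answer, while a fixed condition is atypical for a cluster with probability $K^{-\Omega(1)}$. A counting argument then shows that only $O(1)$ hidden bits must be read per query.

### 3.2 Description of the Construction

Fix $0<\varepsilon\le1/2$, $0<\delta\le1/3$, $\lambda\ge2$, and integers $k\ge0$ and $n\ge1$. A set is *allowed* if it is the intersection of a $\lambda$-simple set with at most $k$ parity equations of any length. Put
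$$L=k+\log\Big(\frac m\varepsilon\log\frac1\delta\Big),\qquad M=\min\{n,\,m/\lambda\},$$
and assume $M\ge C_0L$ for a large absolute constant $C_0$. Set
$$\ell=\lceil3L\rceil,\quad K=2^\ell,\quad r_0=14\ell,\quad r_1=\lfloor M/8\rfloor,\quad p=\frac1{2\lambda},\quad \theta=\frac{15\ell}{r_1-r_0}.$$
Then $K\ge16$, $\ell+r_1\le n$, $1/m\le\theta\le1/8$ and $\theta=O(L/M)$.

Independently for each $i\in[K]$, draw $G_i=(C_i,v_{i,1},\dots,v_{i,r_1})$. Here $C_i$ is a $p$-random subcube, and the $v_{i,a}\in\mathbb F_2^m$ are independent uniform vectors supported on its free coordinates. Let $z_i$ be the point of $C_i$ whose free coordinates are zero. For $\beta\in\{0,1\}$, let $\mu_i^\beta$ be uniform on $z_i+\mathrm{span}(v_{i,1},\dots,v_{i,r_\beta})$. For $b\in\{0,1\}^K$, define
$$D_{G,b}=\frac1K\sum_{i=1}^K\mu_i^{b_i}.$$
A circuit of size $2^{O(L)}$ samples this distribution from $\ell+r_1\le n$ uniform bits.

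Call $G=(G_1,\dots,G_K)$ *proper* if the subcubes are pairwise disjoint and each list $v_{i,1},\dots,v_{i,r_1}$ is linearly independent. For proper $G$, writing $|b|$ for Hamming weight,
$$H(D_{G,b})=\ell+r_0+(r_1-r_0)\frac{|b|}K=15\ell\Big(1+\frac{|b|}{\theta K}\Big).\tag{1}$$

### 3.3 Theoretical Analysis

**Theorem 1.** *Take the parameters of Section 3.2, with $M\ge C_0L$. Every $(\varepsilon,\delta)$-estimator that queries $\mathsf{COUNT}$ only on allowed sets makes*
$$\Omega\Big(\frac{\min\{n,\,m/\lambda\}}{\varepsilon^2L}\log\frac1\delta\Big)$$
*queries. This holds even if it need only be correct on distributions sampled by circuits of size $2^{O(L)}$ with $n$ uniform input bits.*

We first check that (1) usually applies.

**Lemma 2.** *$G$ is proper with probability at least $1/2$.*

*Proof.* Since $p\le1/4$, two subcubes meet with probability $(1-(1-p)^2/2)^m\le e^{-m/4}$. The expected number of free coordinates is $pm\ge4r_1$. By the Chernoff bound, there are fewer than $2r_1$ with probability at most $e^{-r_1/2}$. Given at least $2r_1$ free coordinates, the vectors are dependent with probability at most $2^{-r_1}$. The total failure probability is at most $K^2e^{-m/4}+K(e^{-r_1/2}+2^{-r_1})$, which is below $1/2$ for large $C_0$. ∎

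For a set $S$, view $f=1_S|_{C_i}$ as a function of the free coordinates, and write $f(u)=\sum_\alpha\hat f(\alpha)(-1)^{\alpha\cdot u}$. We say that $S$ *exposes* cluster $i$ if either

- some $\hat f(\alpha)$ is not an integer multiple of $K^{-5}$, or
- some $\alpha\ne0$ with $\hat f(\alpha)\ne0$ is orthogonal to all of $v_{i,1},\dots,v_{i,r_0}$.

This event depends only on $S$ and $G_i$.

**Lemma 3.** *A fixed allowed set $S$ exposes cluster $i$ with probability at most $2K^{-4}$. If it does not, then*
$$\mu_i^0(S)=\mu_i^1(S)=\frac{|S\cap C_i|}{|C_i|},$$
*and this number is a multiple of $K^{-5}$.*

*Proof.* Except with probability $(p\lambda)^{4\ell}=K^{-4}$, the $\lambda$-simple part of $S$ has degree less than $4\ell$ on $C_i$. A Boolean function of that degree is an integer combination of monomials in fewer than $4\ell$ variables. Its Fourier coefficients are therefore multiples of $2^{-4\ell}$.

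Each parity equation multiplies the function by a factor $(1\pm(-1)^{\alpha\cdot u})/2$. Since $k\le\ell$, the coefficients of $f$ are multiples of $K^{-5}$. By Parseval's identity, at most $K^{10}$ of them are nonzero. Given $C_i$, each $\alpha\ne0$ is orthogonal to the first $r_0$ vectors with probability $2^{-r_0}=K^{-14}$. A union bound proves the first claim.

Suppose $S$ does not expose $i$. Then every nonconstant character appearing in $f$ has mean zero under both $\mu_i^0$ and $\mu_i^1$. Hence both probabilities equal $\hat f(0)$. ∎

We now simulate the oracle. The simulator knows $G$, but reads $b_i$ only when it *opens* cluster $i$. It answers a query $S$ in three steps.

1. In index order, open every unopened cluster that $S$ exposes. Call these openings *forced*.
2. Put $a_i=\mu_i^{b_i}(S)$ for opened clusters and $a_i=|S\cap C_i|/|C_i|$ for the others. Report the mass $\frac1K\sum_ia_i$.
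3. If the mass is positive, choose $i$ with probability proportional to $a_i$, and open it if necessary. Return a sample from $\mu_i^{b_i}$ conditioned on $S$, with the value $2^{-r_{b_i}}/K$.

Each random choice uses its own coins. By Lemma 3, if $G$ is proper, the answers are distributed exactly as those of $\mathsf{COUNT}$ on $D_{G,b}$.

**Lemma 4.** *Fix $b$, and an algorithm that makes exactly $q\le K/2$ allowed queries on every sequence of answers. For $G$ drawn without conditioning, the simulation has at least $4q$ forced openings with probability at most $4^{-q}$.*

*Proof.* Fix all coins of the algorithm and the simulator, so that only $G$ is random. To a run with at least $4q$ forced openings, associate a *record* consisting of:

- for each query, the sum of $a_i$ over the clusters still unopened after step 1;
- for each query, the index chosen in step 3, or 0 if there is none;
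- the query number and cluster index of each of the first $4q$ forced openings.

By Lemma 3, each sum is a multiple of $K^{-5}$ in $[0,K]$. The number of possible records is thus at most
$$\big((K^6+1)(K+1)\big)^q(qK)^{4q}\le(4K^7)^q(qK)^{4q}.$$

Fix a record. Its *replay* runs the simulation with three changes. Step 1 opens just the clusters listed for the current query. Step 2 uses the recorded sum for the unopened clusters. Step 3 uses the recorded index. The replay stops after the last listed opening, and it fails if an instruction cannot be carried out. It *succeeds* if each listed cluster is unopened at its turn and is exposed by the current query.

The replay reads $G_i$ only when it opens $i$. Condition on everything it has read before a listed opening of an unopened cluster $i$. The current query is then a fixed allowed set, and $G_i$ still has its original distribution. By Lemma 3, the replay succeeds with probability at most $(2K^{-4})^{4q}$.

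If the true run has this record, then by induction on the steps it agrees with the replay through the $4q$-th forced opening. So the replay succeeds. Summing over records and using $2q\le K$, the probability in the lemma is at most
$$(4K^7)^q\,(2qK^{-3})^{4q}\le(4/K)^q\le4^{-q}.\qquad∎$$

*Proof of Theorem 1.* Taking the median of a constant number of runs, we may assume $\delta\le1/144$. Pad the estimator so that it makes exactly $q$ allowed queries on every sequence of answers, where $q$ is the larger of its query bound and $\lceil\log(1/\delta)\rceil$. If $q>K/2$, the theorem holds because $K\ge(\frac m\varepsilon\log\frac1\delta)^3$. So assume $q\le K/2$.

Consider the following randomized algorithm with query access to the bits of $b$. It draws $G$ conditioned on being proper, runs the estimator against the simulator, and aborts at the $4q$-th forced opening. It reads at most $5q$ bits. By Lemmas 2 and 4, for every $b$ it outputs a $(1\pm\varepsilon)$-approximation of (1), except with probability $\delta+2\cdot4^{-q}\le2\delta$.

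Now let the bits of $b$ be independent, all with mean $\theta$ or all with mean $\theta'=(1+13\varepsilon)\theta$. By Hoeffding's inequality, $|b|/K$ deviates from its mean by more than $\varepsilon\theta$ in a given direction with probability at most $\exp(-2K\varepsilon^2\theta^2)\le\delta$. Outside these events, (1) is at most $15\ell(2+\varepsilon)$ in the first case and at least $15\ell(2+12\varepsilon)$ in the second. For $\varepsilon\le1/2$,
$$(1+\varepsilon)(2+\varepsilon)<(1-\varepsilon)(2+12\varepsilon).$$
A threshold on the output therefore distinguishes the two cases, with error at most $3\delta$ in each.

By the chain rule, the Kullback–Leibler divergence between the algorithm's views in the two cases is, in nats, at most
$$5q\,\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\le1000\,q\varepsilon^2\theta .$$
The Bretagnolle–Huber inequality says that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $1000q\varepsilon^2\theta\ge\ln\frac1{12\delta}\ge\frac12\ln\frac1\delta$, that is,
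$$q\ge\frac{\ln(1/\delta)}{2000\,\varepsilon^2\theta}.$$
For large $C_0$ this exceeds $\lceil\log(1/\delta)\rceil$, so $q$ is the estimator's own query bound. Since $\theta=O(L/M)$, the theorem follows. ∎

## 4 Estimating $H(D)$ with Sparse Parity Conditions

### 4.1 Technical Overview

Ordinary sampling estimates the contribution of elements with $g(x)\le J$ using $O(J/\varepsilon^2)$ queries. The remaining elements are light. If they carry noticeable mass, they are spread far apart in Hamming distance. When $J$ is somewhat larger than $m/w$, random parity equations on $w$ variables subsample them fairly evenly, and usually remove all heavy elements. This makes the light elements much easier to sample.

It remains to undo the normalization introduced by conditioning. $\mathsf{COUNT}$ supplies the normalizing constant directly. With $\mathsf{PROC}$ we add an element of known probability to the condition, and measure the light elements against it.

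### 4.2 Algorithm Description

We may assume that $m$ is large and that $\varepsilon\ge2^{-m/2}$. Otherwise, querying all singletons takes $O(\varepsilon^{-2})$ queries. It suffices to succeed within the query budget with probability $3/4$. We then abort overlong runs and take the median of $O(\log\frac1\delta)$ runs.

**Removing a dominant element.** As in [GJM22], seven samples find an element $x^*$ with $r=D(x^*)>1/2$, if one exists, with probability at least $0.99$. If $r=1$ we output 0. Otherwise let $D'$ be $D$ conditioned on $x\ne x^*$. Then
$$H(D)=r\log\tfrac1r+(1-r)\log\tfrac1{1-r}+(1-r)H(D')\ge(1-r)\big(1+H(D')\big).$$
Either oracle for $D'$ is simulated by removing $x^*$ from each query and rescaling. If no dominant element exists, then $H(D)\ge1$.

So, after shrinking $\varepsilon$ by a constant factor, it suffices to estimate the entropy $H$ of an arbitrary distribution to *additive* error $O(\varepsilon)(1+H)$. We continue to call that distribution $D$.

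**Bands.** Fix a threshold $J$. For each $j=2^iJ<3m$ with $i\ge0$, define
$$B_j=\{x:j<g(x)\le2j\},\qquad \nu_j(x)=D(x)g(x)1_{B_j}(x),\qquad H_j=\nu_j(\Omega).$$
There are at most $R=\lceil2\log m\rceil$ bands. Let $H_{\rm low}=\sum_{g(x)\le J}D(x)g(x)$. Elements with $g(x)>3m$ contribute at most $3m\cdot2^{-2m}\le\varepsilon$ to the entropy, so it is enough to estimate $H_{\rm low}+\sum_jH_j$.

The variable $g\cdot1_{g\le J}$ has second moment at most $JH$. Hence $O(J/\varepsilon^2)$ ordinary samples estimate $H_{\rm low}$ to within $\varepsilon(1+H)$ with probability $0.99$.

**Cells.** A *$(k,w)$-cell* is a random set $S=\{x:Ax=y\}$, where $y\in\mathbb F_2^k$ is uniform and $A$ is an independent matrix with $k$ independent rows. Each row is a sum of $w$ independent vectors. Each of these vectors is zero with probability $1/2$, and is otherwise a uniformly random unit vector.

**Algorithm 1: $\mathsf{AnchorEst}(j,h,\eta)$.** This subroutine uses $\mathsf{PROC}$. It takes a bound $h\ge1+H$ and an accuracy $\eta$. Order $B_j$ by non-increasing probability, breaking ties lexicographically.

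1. Draw one sample from each of $\Theta(\eta^{-1}R\log R)$ independent $(j/2,w)$-cells. Let the *anchor* $x_j$ be the earliest element of $B_j$ seen. Let $B'_j$ be the part of $B_j$ strictly after it. If there is no anchor, put $B_j'=\varnothing$ and return 0.
2. Choose the integer $k$ for which $\Lambda=2^{-k}/D(x_j)$ lies in $(\frac j{2h},\frac jh]$.
3. Draw a $(k,w)$-cell $S$, and query $S\cup\{x_j\}$ until $x_j$ is returned. Let $Y$ be $\Lambda^{-1}$ times the sum of $g(x)$ over the returned samples $x\in B'_j$.
4. Return the average of $Y$ over $\lceil\eta^{-2}\rceil$ independent executions of step 3.

**Algorithm 2: $\mathsf{CellEst}(j,k,w,N,t)$.** This subroutine uses $\mathsf{COUNT}$.

1. Query $N$ independent $(k,w)$-cells $S_1,\dots,S_N$, and put $W=\frac{2^k}N\sum_aD(S_a)$. If $W=0$, return 0.
2. Repeat $t$ times: choose a cell with probability proportional to its mass, and sample $x$ from it.
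3. Return $W$ times the average of $g(x)1_{B_j}(x)$ over these $t$ samples.

### 4.3 Theoretical Analysis

Call a set *$w$-sparse* if it is defined by $O(m)$ parity equations, each on at most $w$ variables.

**Theorem 5.** *Let $1\le w\le m$, $0<\varepsilon\le1/2$ and $0<\delta\le1/3$. There is an $(\varepsilon,\delta)$-estimator making $O\big(Q\log^4(m/\varepsilon)/w\big)$ queries to $\mathsf{PROC}$. Each query is a $w$-sparse set with at most one point added and at most one removed.*

**Theorem 6.** *Let $1/m\le\varepsilon\le1/2$ and $0<\delta\le1/3$. There are $(\varepsilon,\delta)$-estimators with the following costs under $\mathsf{COUNT}$.*

*(a) For $2\le w\le m^{1/4}$: $O\big(\frac{Q\log w}{w\log m}\big)$ queries, each a $w$-sparse set with at most $m$ points removed.*

*(b) For $2m\le s\le m^2$: $O\big(Q\log^4m/\sqrt s\big)$ queries, each a De Morgan formula with at most $s$ leaves.*

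Both theorems rest on a second-moment calculation of the kind used in [EGSS14, MA20].

**Lemma 7.** *Let $\nu:\Omega\to[0,\infty)$, let $S$ be a $(k,w)$-cell, and put $Z=2^k\nu(S)$. Then $\mathsf EZ=\nu(\Omega)$, and:*

*(i) for every $a\ge1$, $\ \mathsf EZ^2\le\exp(ke^{-a})\,\nu(\Omega)^2+2^k(ew)^{am/w}\,\nu(\Omega)\max\nu$;*

*(ii) if $8\frac mw\ln^2(7m)\le k\le7m$, then $\mathsf EZ^2\le3\nu(\Omega)^2+2^{k+1}\nu(\Omega)\max\nu$.*

*Proof.* Each point lies in $S$ with probability $2^{-k}$, which gives the mean. Two points $x,x'$ both lie in $S$ with probability $2^{-k}P(x+x')$, where
$$P(z)=\Pr[Az=0]=\Big(\frac{1+(1-|z|/m)^w}2\Big)^k .$$
If $|z|>am/w$, then $P(z)\le2^{-k}\exp(ke^{-a})$. Splitting the sum over pairs at this distance gives
$$\mathsf EZ^2\le\exp(ke^{-a})\,\nu(\Omega)^2+2^k\,\Gamma\,\nu(\Omega)\max\nu,\qquad \Gamma=\sum_{|z|\le am/w}P(z).$$

For (i), the number of terms in $\Gamma$ is at most $w^{am/w}(1+1/w)^m\le(ew)^{am/w}$.

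For (ii), take $a=\ln(7m)$, so that $\exp(ke^{-a})\le e$. When $u=w|z|/m\le a$, we have $(1-|z|/m)^w\le e^{-u/a}\le1-u/(2a)$. Thus $P(z)\le e^{-ku/(4a)}\le m^{-2|z|}$, and $\Gamma\le(1+m^{-2})^m\le2$. ∎

We also need to know that cells remove heavy elements. Call a cell *$u$-clean* if it contains no $x$ with $g(x)\le u$. There are at most $2^u$ such elements. By Markov's inequality, all other elements have total mass at most $H/u$. Therefore
$$\Pr[S\text{ is not }u\text{-clean}]\le2^{u-k},\qquad \mathsf E\big[2^kD(S)\,1_{S\text{ is }u\text{-clean}}\big]\le H/u.\tag{2}$$

**Lemma 8.** *Let $J=4\lceil C\frac mw\log^2\frac m\varepsilon\rceil$ for a large constant $C$. Given $h$ with $1+H\le h\le m+1$, and $\eta\in[\varepsilon,1/2]$, ordinary sampling and $\mathsf{AnchorEst}$ estimate $H$ to within $O(\eta h)$ using $O(J\eta^{-2}\log\log m)$ queries, with probability at least $0.9$.*

*Proof.* Estimate $H_{\rm low}$ by ordinary sampling with accuracy $\eta$. We treat the bands in three steps.

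*The anchors discard little mass.* Fix a band and put $\tau=\eta h/(jR)$. The choice of $J$ gives $2^{-j/2}\le\tau$. We claim that $D(B_j\setminus B'_j)\le2\tau$, except with probability $1/(100R)$.

This is immediate if $D(B_j)<\tau$. Otherwise let $I$ be the shortest initial segment of $B_j$ with mass at least $\tau$. Then $D(I)\le2\tau$, and it suffices that some sample in step 1 lands in $I$.

Apply Lemma 7(ii) with $\nu=D\cdot1_I$ and $k=j/2$. Since $\max\nu\le2^{-j}$, it gives $\mathsf EZ^2\le5D(I)^2$. By the Paley–Zygmund inequality, $2^kD(I\cap S)\ge\tau/2$ with probability at least $1/20$. By (2) with $u=j/4$, we have $2^kD(S)\le200h/j$, except with probability $2^{-j/4}+1/50\le1/40$. When both events hold,
$$\frac{D(I\cap S)}{D(S)}\ge\frac{\eta}{400R}.$$
Each sample thus lands in $I$ with probability $\Omega(\eta/R)$, which proves the claim. With probability $0.99$, the discarded elements of all bands contribute at most $R\cdot4\eta h/R=4\eta h$ to the entropy.

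*The trials have small variance.* Condition on the anchors, and let $\nu=\nu_j\cdot1_{B'_j}$. The integer $k$ of step 2 satisfies $j/2\le j-\log j\le k\le7m$. Also $\max\nu\le2jD(x_j)$, so $2^{k+1}\max\nu\le4j/\Lambda\le8h$. Since $\nu(\Omega)\le h$, Lemma 7(ii) gives $\mathsf EZ^2\le11h\,\nu(\Omega)$.

Given $S$, the number $T$ of samples preceding $x_j$ is geometric, with mean $\mu=D(S\setminus\{x_j\})/D(x_j)$ and $\mathsf E[T(T-1)]=2\mu^2$. Given $T$, these samples are independent draws from $D$ conditioned on $S\setminus\{x_j\}$. Hence
$$\mathsf E[Y\mid S]=Z,\qquad \mathsf E[Y^2\mid S]\le\frac{2j}\Lambda Z+2Z^2\le4hZ+2Z^2 .$$
So $\mathsf EY=\nu(\Omega)$ and $\mathsf EY^2\le26hH_j$. The sum of the outputs over all bands has variance at most $26\eta^2h^2$. By Chebyshev's inequality, it is within $O(\eta h)$ of its mean with probability $0.99$.

*The trials are short.* By (2), every cell drawn in step 3 is $(j/4)$-clean, except with probability $R\lceil\eta^{-2}\rceil2^{-J/4}\le0.01$. Again by (2), the expected cost of a trial, counted only when its cell is clean, is at most $1+4\Lambda H/j\le5$. So with probability $0.98$, step 3 costs $O(R/\eta^2)$ queries in total. Step 1 costs $O(\eta^{-1}R^2\log R)$ queries in total, and $R^2=O(J)$. ∎

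*Proof of Theorem 5.* We first find $h=\Theta(1+H)$, starting from $h=m+1$. Apply Lemma 8 with a small constant $\eta$, which we may assume exceeds $\varepsilon$. The median of $O(\log\log m)$ runs gives $\hat H$ with $|\hat H-H|\le h/8$, except with probability $1/(100R)$.

If $1+\hat H\le3h/8$, then $1+H\le h/2$, so we halve $h$ and repeat. Otherwise $h/4<1+H\le h$, and we stop. There are at most $R$ rounds. A last application of Lemma 8 with $\eta=\varepsilon$ has error $O(\varepsilon)(1+H)$. The total cost is
$$O\big(J\log m\,(\log\log m)^2+J\varepsilon^{-2}\log\log m\big)=O\Big(\frac{m}{w\varepsilon^2}\log^4\frac m\varepsilon\Big).\qquad∎$$

We turn to $\mathsf{COUNT}$. Here we may assume $\varepsilon\ge m^{-2}$, even after shrinking $\varepsilon$ by a constant factor.

**Lemma 9.** *Let $N\le m^5$. For each band choose $k_j\ge20\log m$, a width $w_j$, and $\gamma_j\ge1$, with $\sum_j1/\gamma_j\le2$. Suppose that for a $(k_j,w_j)$-cell $S$,*
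$$\mathsf E\big[(2^{k_j}\nu_j(S))^2\big]\le N\varepsilon^2H_j(1+H_j).\tag{3}$$
*Then $\mathsf{CellEst}$ estimates $\sum_jH_j$ to within $O(\varepsilon)(1+H)$ with probability at least $0.9$, using $O\big(RN+\varepsilon^{-2}\sum_j\gamma_j\,j/k_j\big)$ queries.*

*Proof.* In band $j$ take $t_j=\lceil\gamma_jj/(k_j\varepsilon^2)\rceil$. Let $W_j$ be the value computed in step 1, and put $\bar Z_j=\frac{2^{k_j}}N\sum_a\nu_j(S_a)$. Given the cells, the output has mean $\bar Z_j$ and variance at most $2jW_j\bar Z_j/t_j$.

By (3), $\sum_j\bar Z_j$ has variance at most $\varepsilon^2H(1+H)$. With probability $0.99$, it is within $10\varepsilon(1+H)$ of its mean $\sum_jH_j$.

By (2) with $u=k_j/2$, all cells are clean except with probability $RNm^{-10}\le0.01$. Markov's inequality and (2) then give $W_j\le400\gamma_jH/k_j$ for all $j$, except with further probability $\sum_j1/(200\gamma_j)\le0.01$.

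On these events, the conditional variance of the sum of the outputs is at most $800\varepsilon^2H\sum_j\bar Z_j=O(\varepsilon^2(1+H)^2)$. Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem 6.* Put $\kappa=\lceil20\log m\rceil$. In both parts we choose $a_j\ge1$ and the other parameters so that
$$k_j\le j/4\qquad\text{and}\qquad(ew_j)^{a_jm/w_j}\le2^{j/4}.\tag{4}$$
Since $\max\nu_j\le2j2^{-j}$, Lemma 7(i) then bounds the left side of (3) by $\exp(k_je^{-a_j})H_j^2+H_j$. So (3) holds once $N\varepsilon^2\ge\exp(k_je^{-a_j})$.

(a) Take $J=\lceil100\frac mw\log w\rceil$, so that $J\ge m^{3/4}$. For $j=2^iJ$ take
$$k_j=8^i\kappa,\qquad w_j=w,\qquad a_j=10\cdot2^i,\qquad \gamma_j=2^i .$$
As $2^i<3m/J\le w\le m^{1/4}$, we have $k_j\le2^i\sqrt m\,\kappa\le j/4$. The second part of (4) follows from $40\log(ew)\le100\log w$. Moreover, $k_je^{-a_j}\le\kappa e^{-10}\le\frac1{100}\ln m$, so $N=\lceil m^{1/100}\varepsilon^{-2}\rceil$ suffices. Since $\sum_j\gamma_jj/k_j\le2J/\kappa$, the bands cost $O(J/(\varepsilon^2\log m))$ queries.

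We must estimate $H_{\rm low}$ within the same budget. Draw $\lceil\sqrt m\ln(100m)\rceil$ ordinary samples, and let $F$ be the set of elements seen. Then $|F|<m$, and with probability $0.99$, $F$ contains every element of probability at least $m^{-1/2}$. In that case the known number $\pi=1-D(F)$ is at most $2H/\log m$.

The contribution of $F$ to $H_{\rm low}$ is known exactly. If $\pi>0$, the rest is the mean of $\pi g(x)1_{g(x)\le J}$, for $x$ drawn from $D$ conditioned on $\Omega\setminus F$. This variable has second moment at most $\pi JH\le2JH^2/\log m$. Hence $O(J/(\varepsilon^2\log m))$ samples suffice.

(b) Take $J=\lceil\frac m{\sqrt s}\log^3m\rceil$, so that $J\ge\log^3m$. For $j=2^iJ$ take
$$k_j=2^i\kappa,\qquad w_j=\Big\lceil\frac{8m}j\log^2m\Big\rceil,\qquad a_j=\ln m,\qquad\gamma_j=R .$$
Then $k_j\le j/4\le m$. Also $a_jm/w_j\le j/(8\log m)$ and $\log(ew_j)\le2\log m$. So (4) holds, and $N=\lceil3\varepsilon^{-2}\rceil$ suffices. The bands cost $O(R^2J/(\kappa\varepsilon^2))=O(J\varepsilon^{-2}\log m)$ queries, and ordinary sampling handles $H_{\rm low}$.

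A parity of $w_j$ variables has a formula with $O(w_j^2)$ leaves. A cell therefore needs
$$O(k_jw_j^2)=O(m^2\log^5m/J^2)=O(s/\log m)$$
leaves, which is at most $s/2$ for large $m$. Removing the dominant element adds $m\le s/2$ leaves. ∎

## 5 Application to Circuit and Formula Conditions

**Corollary 10.** *Fix $d\ge2$, and let $1/m\le\varepsilon\le1/2$ and $2^{-m}\le\delta\le1/3$. For large $m$, all the bounds in the table of Section 1.1 hold.*

*Proof.* For the lower bounds, apply Theorem 1 with $k=0$ and $n=m$, taking $\lambda$ from Fact A or Fact B. Here $L=O(\log m)$. The stated ranges of $s$ give $m/\lambda=\Omega(\log^2m)$, so $M\ge C_0L$.

The upper bound for formulas is Theorem 6(b). For circuits we use the standard construction for parity (see [Hås86]). It computes a parity equation on $w$ variables in depth $d$ and size $w2^{O(w^{1/(d-1)})}$, as an AND of OR gates. Intersecting $O(m)$ such equations and $m$ blocking clauses preserves this form. So does adding a point with literals $y_1,\dots,y_m$, because
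$$\Big(\bigwedge_aE_a\Big)\vee\Big(\bigwedge_by_b\Big)=\bigwedge_{a,b}(E_a\vee y_b).$$
Every query in Theorems 5 and 6(a) thus has depth $d$ and size $O(m^3)\,2^{O(w^{1/(d-1)})}$. For $s\ge m^4$ this is at most $s$ for some $w=\Theta(\log^{d-1}s)$. Theorem 5 now gives the second row, and Theorem 6(a) gives the first. ∎

Theorem 1 has two further consequences for QIF, in the same range of $\varepsilon$ and $\delta$.

First, for programs with $n$ input bits, [GJM22] use $O(\min\{m,n\}\varepsilon^{-2}\log\frac1\delta)$ queries. When $n$ is at least a large constant times $\log m$, this is within a factor $O(\log^2m)$ of optimal among estimators with polynomial-size CNF conditions. The hard programs have polynomial size.

Second, suppose a condition may contain polynomially many clauses, any number of parity equations of length at most $w$, and $k$ parity equations of any length. At most $m+1$ of the short equations are needed to define their solution set, so Fact A gives $\lambda=O(w+\log m)$. Theorem 1 then yields the bound
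$$\Omega\Big(\frac{Q}{(w+\log m)(k+\log m)}\Big),$$
whenever the denominator is at most a small constant times $m$. Thus short parity constraints, even combined with a few long ones, cannot give a large saving.

## 6 Conclusion

The nearly linear dependence on $m$ in multiplicative entropy estimation is unavoidable for polynomial-size, constant-depth conditions, even with exact set probabilities. Larger conditions of this kind help roughly in proportion to the length of the parities they can compute.

Two gaps remain. For polynomial-size circuits, our bounds under $\mathsf{COUNT}$ differ by a factor $\log\log m$. That factor comes from the volume of a Hamming ball in Lemma 7(i), whereas the hard instances use subcubes. For De Morgan formulas, our matching algorithm needs $\mathsf{COUNT}$, and we do not know whether $\mathsf{PROC}$ with linear-size formulas can achieve $\tilde O(\sqrt m)$ queries at constant accuracy. A negative answer would separate the two oracles for entropy estimation.

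## References

[AFL25] T. Adar, E. Fischer, A. Levi. Optimal mass estimation in the conditional sampling model. arXiv:2503.12518, 2025.

[AW85] M. Ajtai, A. Wigderson. Deterministic simulation of probabilistic constant depth circuits. FOCS 1985.

[BDKR05] T. Batu, S. Dasgupta, R. Kumar, R. Rubinfeld. The complexity of approximating the entropy. SIAM J. Comput., 2005.

[CFGM16] S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. SIAM J. Comput., 2016.

[CKM22] D. Chakraborty, G. Kumar, K. S. Meel. Support size estimation: the power of conditioning. arXiv:2211.11967, 2022.

[CKOS15] C. Caferov, B. Kaya, R. O'Donnell, A. C. C. Say. Optimal bounds for estimating entropy with PMF queries. MFCS 2015.

[CRS15] C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. SIAM J. Comput., 2015.

[EGSS14] S. Ermon, C. Gomes, A. Sabharwal, B. Selman. Low-density parity constraints for hashing-based discrete integration. ICML 2014.

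[GJM22] P. Golia, B. Juba, K. S. Meel. A scalable Shannon entropy estimator. CAV 2022; arXiv:2206.00921.

[GMV09] S. Guha, A. McGregor, S. Venkatasubramanian. Sublinear estimation of entropy and information distances. ACM Trans. Algorithms, 2009.

[GTZ17] T. Gouleakis, C. Tzamos, M. Zampetakis. Faster sublinear algorithms using conditional sampling. SODA 2017.

[Hås86] J. Håstad. Almost optimal lower bounds for small depth circuits. STOC 1986.

[HMS23] P. Harsha, T. Molli, A. Shankar. Criticality of AC⁰-formulae. CCC 2023; arXiv:2212.08397.

[MA20] K. S. Meel, S. Akshay. Sparse hashing for scalable approximate model counting: theory and practice. LICS 2020.

[OS18] K. Onak, X. Sun. Probability-revealing samples. AISTATS 2018.

[Ros19] B. Rossman. Criticality of regular formulas. CCC 2019.

[Tal14] A. Tal. Shrinkage of De Morgan formulae by spectral techniques. FOCS 2014; ECCC TR14-048.
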